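# The Price of Committing to an Envy-free House Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ agents have uncertain preferences over $n+k$ houses, and that with probability at least $q>0$ the realized preferences admit an envy-free allocation. How likely to be envy-free is the best allocation chosen in advance? We answer this question in three standard uncertainty models. In the joint probability model with $n\ge 2$, the worst case is exactly $q\,k!/(n+k)!$. In the lottery model it is $\Theta(n^{-k})$ for fixed $k$ and $q$. In the compact indifference model there is a guarantee that does not depend on the number of agents: for fixed $q<1$ and growing $k$, the worst case over all $n$ is $k^{-k/(e-1)}e^{\pm O(k)}$. We also determine the trade-off between $k$ and $q$ in this model, up to a factor $e^{O(k+\ln(1/q))}$, for all $q$ bounded away from one.

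## 1 Introduction

In a house allocation problem, every agent is to receive one house. An allocation is *envy-free* (EF) if nobody prefers another agent's house to her own. Spare houses help, because a house that would cause envy can be left empty.

Uncertain preferences have been studied in two ways. Gan, Suksompong and Voudouris [8] and Manurangsi and Suksompong [11] ask how likely it is that an EF allocation exists once the preferences are known. Aziz, Iliffe, Li, Ritossa, Sun and Suzuki [4] require the planner to commit beforehand. Their problem Max-ProbEF asks for the allocation most likely to be EF, and we write $\mathsf{OPT}$ for its value. They point out that the two viewpoints differ. We ask by how much:

> If an EF allocation exists with probability at least $q$, how small can $\mathsf{OPT}$ be?

With $n$ agents and $m=n+k$ houses, a union bound gives $\mathsf{OPT}\ge q\,k!/m!$. When the uncertainty comes from random tie-breaking, a product formula in [4] gives $\mathsf{OPT}\ge n^{-n}$. Both bounds decay superexponentially in $n$, even with one spare house. We show that under independent preferences the loss is instead governed by the number $k$ of spare houses. Table 1 collects the answers.

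| | Lottery | Compact indifference | Joint probability |
|---|---|---|---|
| $q=1$ | $\Theta(n^{-k})$ | $1$ | $k!/m!$ |
| fixed $q\in(0,1)$ | $\Theta(n^{-k})$ | $k^{-k/(e-1)}e^{\pm O(k)}$ | $q\,k!/m!$ |

*Table 1: The worst-case value of $\mathsf{OPT}$. The lottery entries are for fixed $k$ and $n\to\infty$. The compact indifference entries are the worst case over all $n$, with $k\to\infty$ in the second row. The joint probability entries are exact for $n\ge2$.*

### Contributions

**Lottery Model.** Here the agents draw their rankings independently from arbitrary distributions. We prove that $\mathsf{OPT}\ge c(k,q)\,m^{-k}$ for some $c(k,q)>0$. The exponent is optimal even when $q=1$ and only $k$ agents are uncertain.

**Compact Indifference Model.** Here the agents break the ties in given weak orders uniformly and independently. Put $L=\ln(1/q)$ and

$$
\tau=\tau(k,L)=\inf_{0<\eta<1}f(\eta),\qquad f(\eta)=\frac{L+k\ln\frac1{1-\eta}}{\ln(1+(e-1)\eta)}. \tag{1}
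$$

Our main result is that

$$\mathsf{OPT}\ge \tau^{-\tau}e^{-O(k+L+1)},$$

whatever the number of agents and the size of their ties. For $q$ bounded away from one, completely indifferent agents attain this bound up to the factor $e^{O(k+L+1)}$. We have $\tau=L$ when $k=0$, and $\tau=k/(e-1)+O(\sqrt k)$ when $q$ is fixed.

The proof also extends the non-existence side of the threshold $m=en$ of [11] to weak orders that force large ties. For uniformly random preferences, it gives the exact exponential rate below that threshold.

**Joint Probability Model.** When preferences may be correlated and $n\ge 2$, the union bound is attained exactly.

## 2 Related Work

Aziz et al. [4] study the complexity of Max-ProbEF in the three models above, which had earlier been used for stable matching [3]. They do not bound $\mathsf{OPT}$ in terms of the existence probability. Igarashi and Oh [10] also fix an allocation before utilities are realized. Their items form bundles with additive utilities, and they compare ex-ante EF allocations with the best fixed allocation. Our benchmark is a planner who sees the realization.

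Gan et al. [8] decide whether an EF allocation exists by deleting over-demanded houses, and we use their procedure throughout. Manurangsi and Suksompong [11] analyse a greedy process by differential equations. They show that, for uniformly random rankings, existence is likely when $m\ge(e+\varepsilon)n$ and unlikely when $m\le(e-\varepsilon)n$. Lemma 6.6 below is a non-asymptotic version of their positive result.

When $k=0$, the existence probability is the permanent of the matrix of first-choice probabilities. A large permanent forces most rows to be dominated by one entry, as shown by Aaronson and Nguyen [1] for stochastic matrices and by Berkowitz and Devlin [5] for matrices of operator norm at most one. With spare houses, the set of allocated houses itself depends on the realization, and this is our main difficulty. Finally, one step of our lottery proof is a sunflower argument, similar in spirit to those of Akmal and Williams [2] for formulas that are satisfied with constant probability.

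## 3 Preliminaries

Let $N$ be a set of $n\ge1$ agents and $H$ an indexed set of $m=n+k$ houses, where $k\ge0$. An *allocation* is an injection $\omega:N\to H$. Given a profile of linear orders, $\omega$ is EF if each agent $i$ ranks $\omega(i)$ first among the houses of $\omega(N)$. Following [4], the profile is random in one of three ways.

- **Lottery Model:** the agents' orders are independent, with arbitrary distributions.
- **Compact Indifference Model:** agent $i$ has a weak order $\succsim_i$, with indifference relation $\sim_i$. Her order is a uniformly random linear extension of it, independent of the other agents' orders.
- **Joint Probability Model:** the profile has an arbitrary distribution.

Let $F$ be the event that the profile admits an EF allocation, and let $\mathsf{OPT}=\max_\omega\Pr[\omega\text{ is EF}]$. An allocation is *possibly EF* if it is EF with positive probability. We write $\ln^+x=\max(\ln x,0)$ and use the conventions $0^0=1$ and $0\ln0=0$.

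We use three classical inequalities.

- **Brègman [7].** A bipartite graph with equal sides and left degrees $d_i\ge1$ has at most $\prod_i(d_i!)^{1/d_i}$ perfect matchings.
- **Harris [9].** Let $R$ contain each element of a finite set independently. If the functions $f_i$ are nonnegative and increasing, then $\mathbb E\prod_i f_i(R)\ge\prod_i\mathbb E f_i(R)$.
- **Efron–Stein [6, Theorem 3.1].** Let $Z$ be a function of independent variables $X_1,\dots,X_n$, and let $Z_i$ be any function of the variables other than $X_i$. Then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$.

## 4 Initial Structural Results

Fix a profile. A house is *contested* in $U\subseteq H$ if it is the favourite in $U$ of at least two agents. The *deletion procedure* starts with $U=H$ and deletes the lowest-indexed contested house for as long as there is one. If it ends with $U\ne\emptyset$, it returns the allocation $\sigma$ that gives each agent her favourite in $U$. This is the algorithm of [8] for strict preferences, and the first two parts of the next lemma come from that paper.

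**Lemma 4.1.**

1. *No EF allocation uses a deleted house. This holds whichever contested house is deleted at each step.*
2. *The procedure returns an allocation if and only if $F$ holds, and then $\sigma$ is EF.*
3. *If $F$ fails, there is a set of at most $2(k+1)$ agents, called a witness, such that $F$ fails in every profile in which these agents keep their orders.*

*Proof.* Suppose that an EF allocation uses only houses of $U$, and that $h$ is contested in $U$. If $h$ were allocated, one of the two agents contesting it would envy its holder. Part 1 follows by induction.

If the procedure ends with $U\neq\emptyset$, the favourites are distinct and $\sigma$ is EF. Otherwise part 1 excludes every house. This proves part 2.

For part 3, take two contesting agents for each of the first $k+1$ deletions. The proof of part 1 excludes these $k+1$ houses using only those agents' orders, and just $n-1$ houses remain. ∎

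In the compact indifference model, let $D_i(T)$ be the set of $\succsim_i$-best houses in a nonempty set $T$. For a possibly EF allocation $\omega$, put

$$x_i(\omega)=|\{j\in N:\omega(j)\sim_i\omega(i)\}|.$$

Agent $i$ is free of envy exactly when $\omega(i)$ wins this tie. Hence, as observed in [4],

$$
\Pr[\omega\text{ is EF}]=\prod_{i\in N}\frac1{x_i(\omega)}. \tag{2}
$$

The case $q=1$ of this model can be settled directly.

**Proposition 4.2.** *In the compact indifference model, $\Pr[F]=1$ implies $\mathsf{OPT}=1$.*

*Proof.* Starting from $U=H$, repeatedly delete a house that lies in $D_i(U)$ for two different agents $i$. If this stops with $U\ne\emptyset$, the sets $D_i(U)$ are disjoint. Giving each agent a house from her own set is then EF with probability one.

Otherwise every house is deleted. Let all agents break ties in favour of the house deleted earlier. In this profile each house is contested at the moment of its deletion, so $F$ fails by Lemma 4.1. The profile has positive probability, a contradiction. ∎

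## 5 Lottery Model

For fixed $k$ and $q$, each spare house costs a factor of order $n$ in the worst case.

**Theorem 5.1.**

1. *For all $k\ge0$ and $q\in(0,1]$ there is $c(k,q)>0$ such that every lottery instance with $k$ spare houses and $\Pr[F]\ge q$ has $\mathsf{OPT}\ge c(k,q)\,m^{-k}$.*
2. *For all $k\ge1$ and $n\ge2k$, some lottery instance has $\Pr[F]=1$ and $\mathsf{OPT}\le(\lfloor n/k\rfloor-1)^{-k}$.*

We prove the first part by removing one house at a time. Let $X_i$ be agent $i$'s favourite house in $H$, and let $F_h$ be the event that some EF allocation avoids $h$. For $I\subseteq N$, let $E_{I,h}$ be the event that $X_i=h$ for all $i\in I$. Conditioning on $E_{I,h}$ keeps the agents independent.

**Lemma 5.2.** *For all $k\ge 0$ and $q\in(0,1]$ there is $\gamma=\gamma(k,q)\in(0,1]$ such that every lottery instance with $k$ spare houses and $\Pr[F]\ge q$ satisfies one of the following.*

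- *(a) $\mathsf{OPT}\ge\gamma$.*
- *(b) $k\ge1$, and some $h\in H$ and $I\subseteq N$ satisfy $\Pr[E_{I,h}]\ge\gamma/m$ and $\Pr[F_h\mid E_{I,h}]\ge\gamma$.*

*Proof.* Write $p_{ih}=\Pr[X_i=h]$. Let $M_h$ be the number of agents with $X_i=h$, and put $\lambda_h=\mathbb EM_h$. Let $Z$ be the number of houses with $M_h\ge2$. By Lemma 4.1, $F$ implies $Z\le k$, and $F$ together with $M_h\ge2$ implies $F_h$. The event $F_h$ is possible only if $k\ge1$.

If $\Pr[M_h\ge2]>1-q/2$ for some $h$, then $\Pr[F_h]\ge q/2$ and (b) holds with $I=\emptyset$. Assume from now on that $\Pr[M_h\le1]\ge q/2$ for every $h$. Put

$$\lambda=8/q,\qquad W=(\lambda+1)^2(2k+8/q).$$

**Claim 1.** *We have $\lambda_h\le\lambda$ for all $h$, and $\sum_h\sum_{i<j}p_{ih}p_{jh}\le W$.*

*Proof of Claim 1.* Note that $\operatorname{Var}M_h\le\lambda_h$. If $\lambda_h\ge2$, Chebyshev's inequality gives $q/2\le\Pr[M_h\le1]\le4/\lambda_h$. This proves the first bound.

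Let $Z_i$ be the value of $Z$ when agent $i$ is ignored. Then $Z-Z_i\in\{0,1\}$, and it equals $1$ for at most $2Z$ agents. Hence $\operatorname{Var}Z\le2\mathbb EZ$ by Efron–Stein. If $\mathbb EZ>2k$, Chebyshev's inequality gives $q\le\Pr[Z\le k]\le8/\mathbb EZ$. In either case $\mathbb EZ\le2k+8/q$.

Now reveal $X_1,X_2,\dots$ until $h$ has appeared twice. If this happens, the number $M'$ of later appearances is a sum of independent indicators with $\mathbb EM'\le\lambda$. Therefore

$$\mathbb E\binom{M'+2}2\le\frac{\lambda^2}2+2\lambda+1\le(\lambda+1)^2 .$$

It follows that $\sum_{i<j}p_{ih}p_{jh}=\mathbb E\binom{M_h}2\le(\lambda+1)^2\Pr[M_h\ge2]$. Summing over $h$ proves the claim. ∎

**Case 1: $\Pr[Z=0]\ge q/2$.** We show that (a) holds. Let $h_i^*$ be a most likely value of $X_i$, and put $\delta_i=\Pr[X_i\ne h_i^*]$. Since $\lambda_h^2\ge2\lambda_h-1$ and $\sum_hp_{ih}^2\le1-\delta_i$,

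$$
2W\ge\sum_h\lambda_h^2-\sum_{i,h}p_{ih}^2\ge(2n-m)-\sum_i(1-\delta_i)=\sum_i\delta_i-k .
$$

So the set $J=\{i:\delta_i>q/8\}$ has size at most $b=8(2W+k)/q$.

Define $X'_i=X_i$ for $i\in J$ and $X'_i=h^*_i$ for $i\notin J$. Condition on values of $(X_i)_{i\in J}$ for which $X'$ is not injective, and fix a pair of agents with the same value of $X'$. For $X$ to be injective, a member $i\notin J$ of this pair must have $X_i\neq h_i^*$. This has probability at most $q/4$. Hence $X'$ is injective with probability at least $q/2-q/4=q/4$.

In an injective value of $X'$, the agents of $J$ use only the $|J|+k$ houses left by the other agents. So $X'$ has at most $(b+k)^b$ injective values. Let $\omega$ be the most likely of them. The event $X=\omega$ makes $\omega$ EF, so

$$
\mathsf{OPT}\ge\frac{q}{4(b+k)^b}\prod_{i\notin J}(1-\delta_i)\ge\frac{q\,e^{-2(2W+k)}}{4(b+k)^b}.
$$

**Case 2: $\Pr[Z=0]<q/2$.** We show that (b) holds. Here $\Pr[F\text{ and }Z\ge1]>q/2$, so $k\ge1$ and

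$$
\sum_h\sum_{i<j}p_{ih}p_{jh}\Pr[F_h\mid E_{\{i,j\},h}]>q/2,
$$

where terms with $p_{ih}p_{jh}=0$ are omitted. Put $a=q/(4W)$. By Claim 1, the terms with conditional probability below $a$ contribute at most $q/4$. Hence, for some house $h$, the graph $\Gamma$ of pairs $\{i,j\}$ with $\Pr[F_h\mid E_{\{i,j\},h}]\ge a$ satisfies

$$
\sum_{\{i,j\}\in\Gamma}p_{ih}p_{jh}\ge\frac q{4m}. \tag{3}
$$

Put $r=\lceil4k/a\rceil$.

**Claim 2.** *Let $I,P_1,\dots,P_r$ be pairwise disjoint sets of agents such that each $I\cup P_s$ is an edge of $\Gamma$. Then $\Pr[F_h\mid E_{I,h}]\ge a/2$.*

*Proof of Claim 2.* Draw a profile conditioned on $E_{I,h}$. Choose $s$ uniformly, and redraw the orders of the agents in $P_s$ conditioned on ranking $h$ first. The second profile satisfies $F_h$ with probability at least $a$.

If the first profile fails $F_h$, apply Lemma 4.1 to the house set $H\setminus\{h\}$ to obtain a witness of size at most $2k$. The second profile also fails $F_h$ unless $P_s$ meets the witness, which has probability at most $2k/r\le a/2$. ∎

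If $\Gamma$ has a matching of size $r$, Claim 2 gives (b) with $I=\emptyset$. Otherwise $\Gamma$ has a vertex cover of size less than $2r$. By (3), some agent $i$ then satisfies

$$p_{ih}\sum_{j:\{i,j\}\in\Gamma}p_{jh}\ge \frac{q}{8rm}.$$

If $i$ has at least $r$ neighbours, take $I=\{i\}$. Claim 2 applies, and $p_{ih}\ge q/(8r\lambda m)$. If $i$ has fewer than $r$ neighbours, some edge $I=\{i,j\}$ has $p_{ih}p_{jh}\ge q/(8r^2m)$, and $\Pr[F_h\mid E_{I,h}]\ge a$. In both cases (b) holds.

All the constants obtained depend only on $k$ and $q$, and we let $\gamma$ be the smallest. ∎

*Proof of Theorem 5.1.* For part 1 we use induction on $k$. In alternative (a) of Lemma 5.2, which always holds when $k=0$, we have $\mathsf{OPT}\ge\gamma$. In alternative (b), condition on $E_{I,h}$ and remove $h$. The result is a lottery instance with $k-1$ spare houses and existence probability at least $\gamma$. Its best allocation is EF in the original instance with probability at least

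$$\frac\gamma m\cdot c(k-1,\gamma)\,m^{-(k-1)}.$$

For part 2, put $r=\lfloor n/k\rfloor-1$ and form $k$ disjoint blocks. A block has houses $h_1,\dots,h_r,y,z$ and the following $r+1$ agents, whose lists are completed arbitrarily:

- for each $j\le r$, an agent whose list begins $h_j\succ y$;
- one uncertain agent, whose list begins $h_j\succ z$ for a uniformly random $j\le r$.

Each remaining agent ranks first a new house of her own. There are $k$ spare houses in total.

An EF allocation always exists. If the uncertain agent of a block draws $j$, leave $h_j$ empty, give her $z$, and give $y$ to the $j$-th agent of the block. Everybody else receives her first choice.

The $k$ drawn houses are contested, so every EF allocation leaves exactly these houses empty. A fixed allocation does so with probability at most $r^{-k}$. ∎

## 6 Compact Indifference Model

The uncertain agents in the last construction reject a large set of houses as soon as one random member is unavailable. An agent who is breaking a tie would try another member of the set. This difference leads to a bound free of $n$.

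Throughout this section, $q\in(0,1]$, $L=\ln(1/q)$ and $K=k+L+10$, and $\tau$ and $f$ are as in (1). We have $\eta\le\ln(1+(e-1)\eta)\le\min\{1,(e-1)\eta\}$ and $\ln\frac1{1-\eta}\ge\eta$. Together with $\tau\le f(1/2)$ and a Taylor expansion, these give

$$
L+\frac k{e-1}\le\tau\le2(k+L),\qquad f(\eta)=\frac k{e-1}+O\Big(k\eta+\frac L\eta\Big)\quad\text{for }\eta\le\tfrac12. \tag{4}
$$

### 6.1 A Guarantee Independent of the Number of Agents

**Theorem 6.1.** *There is an absolute constant $C$ such that every compact indifference instance with $k$ spare houses and $\Pr[F]\ge q$ has*

$$\mathsf{OPT}\ge\tau^{-\tau}e^{-C(k+L+1)}.$$

*Moreover, with probability at least $q/2$, the deletion procedure run on one sampled profile returns an allocation whose EF-probability meets this bound.*

By (2), we must show that $\sigma$ usually has few and small ties. The plan is to test $\sigma$ against a set $T$ of houses chosen in advance. Ties make it unlikely that all of $T$ is allocated. On the other hand, a random $T$ avoids the $k$ empty houses with a probability that does not depend on $n$.

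For $A\subseteq N$ and $T\subseteq H$ with $|A|=|T|$, let $\rho(A,T)$ be the probability that independent uniform choices from the sets $D_i(T)$, $i\in A$, are all distinct. Set $\rho(\emptyset,\emptyset)=1$. For a possibly EF allocation $\omega$ and $0<\eta<1$, define

$$\Psi_\eta(\omega)=\mathbb E_R\left[\frac1{\rho(R,\omega(R))}\right],$$

where $R$ contains each agent independently with probability $\eta$. The denominator is positive because $\omega(i)\in D_i(\omega(R))$ for each $i\in R$.

**Lemma 6.2.** *In every compact indifference instance, $\mathbb E[\mathbf 1_F\,\Psi_\eta(\sigma)]\le(1-\eta)^{-k}$ for all $0<\eta<1$.*

*Proof.* We first show that every fixed $T\subseteq H$ satisfies

$$
\mathbb E\left[\frac{\mathbf 1\{F\text{ and }T\subseteq\sigma(N)\}}{\rho(\sigma^{-1}(T),T)}\right]\le1, \tag{5}
$$

where the fraction is zero outside the indicated event. This is clear for $T=\emptyset$, so let $T$ be nonempty.

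Let $Y_i$ be agent $i$'s realized favourite in $T$, and let $\pi_i$ be the ordered list of houses that she ranks above $Y_i$. The set $D_i(T)$ lies in one indifference class. Permuting its houses therefore preserves the distribution of her order, and it leaves $\pi_i$ unchanged. So, conditionally on $\pi=(\pi_i)_{i\in N}$, the variables $Y_i$ are independent and $Y_i$ is uniform on $D_i(T)$.

Consider the variant of the deletion procedure that deletes the lowest-indexed contested house *outside $T$*, and stops when there is none. At each step, agent $i$'s favourite is the first surviving house of $\pi_i$, or lies in $T$ if no such house survives. The run of this variant is thus determined by $\pi$. So is the set $A$ of agents whose final favourite lies in $T$.

Suppose that $F$ holds and $T\subseteq\sigma(N)$. Then the original procedure never deletes a house of $T$, so the two runs coincide. It follows that $A=\sigma^{-1}(T)$, that $|A|=|T|$, and that the houses $Y_i=\sigma(i)$, $i\in A$, are distinct. Given any $\pi$ with $|A|=|T|$, the $Y_i$ with $i\in A$ are distinct with probability exactly $\rho(A,T)$. Taking expectations conditionally on $\pi$ proves (5).

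Now multiply (5) by $\eta^{|T|}(1-\eta)^{m-|T|}$ and sum over $T$. The right-hand sides sum to $1$. On the left only the sets $T=\sigma(R)$ with $R\subseteq N$ contribute, and the sum is $(1-\eta)^k\,\mathbb E[\mathbf 1_F\Psi_\eta(\sigma)]$. ∎

Next we show that ties make $\Psi_\eta$ large. Let $g(d)=d/(d!)^{1/d}$. Since $d^d/d!=\prod_{j=1}^{d-1}(1+1/j)^j$, the number $g(d)$ is the geometric mean of the first $d$ terms of the increasing sequence $1,2,9/4,\dots$. Thus $g$ increases from $g(1)=1$ towards $e$. Stirling's formula gives $e-g(d)=O(d^{-1/2})$. Define

$$\theta_\eta(x)=\frac{\mathbb E\,g\big(1+\operatorname{Bin}(x-1,\eta)\big)-1}{e-1}\in[0,1].$$

For fixed $\eta$, this increases from $\theta_\eta(1)=0$ to $1$ as $x\to\infty$.

**Lemma 6.3.** *Let $\omega$ be possibly EF. Write $x_i=x_i(\omega)$, $V=\{i:x_i\ge2\}$ and $u=|V|$. Then:*

1. $\ln\Psi_\eta(\omega)\ge\ln(1+(e-1)\eta)\sum_{i\in V}\theta_\eta(x_i)$;
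2. $\ln\Psi_{1/2}(\omega)\ge\frac14\sum_{i\in V}\ln^+\frac{x_i}{2u}$.

*Proof.* For $i\in R$, let

$$d_i=|D_i(\omega(R))|=|\{j\in R:\omega(j)\sim_i\omega(i)\}|.$$

Given $i\in R$, this is distributed as $1+\operatorname{Bin}(x_i-1,\eta)$.

Brègman's inequality gives $1/\rho(R,\omega(R))\ge\prod_{i\in R}g(d_i)$. Let $G_i(R)=g(d_i)$ if $i\in R$, and $G_i(R)=1$ otherwise. Each $G_i$ is increasing in $R$, so Harris's inequality gives

$$
\Psi_\eta(\omega)\ge\prod_i\mathbb EG_i=\prod_i\big(1+(e-1)\eta\,\theta_\eta(x_i)\big)\ge\prod_i\big(1+(e-1)\eta\big)^{\theta_\eta(x_i)}.
$$

The last step is Bernoulli's inequality. This proves part 1.

For part 2, each agent $i\in R\setminus V$ has $D_i(\omega(R))=\{\omega(i)\}$. So if all choices are distinct, the agents of $R\cap V$ must choose within $\omega(R\cap V)$, which has at most $u$ houses. Hence

$$\rho(R,\omega(R))\le\prod_{i\in R\cap V}\min\{1,u/d_i\}.$$

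By Jensen's inequality, $\ln\Psi_{1/2}(\omega)\ge\mathbb E\sum_{i\in R\cap V}\ln^+(d_i/u)$. By the symmetry of $\operatorname{Bin}(x_i-1,1/2)$, we have $i\in R$ and $d_i\ge x_i/2$ with probability at least $1/4$. Part 2 follows. ∎

The last ingredient is an elementary estimate, proved in the appendix.

**Lemma 6.4.** *There is an absolute constant $C_1$ such that, for every integer $x\ge2$, every $K\ge10$ and every $\eta\in[1/\ln K,1)$,*

$$\theta_{1/2}(x)\ge\tfrac19\qquad\text{and}\qquad\min\{\ln x,\ln K\}\le\theta_\eta(x)\ln K+C_1 .$$

*Proof of Theorem 6.1.* Put $\ell=\ln K>2$. All implied constants below are absolute.

We first choose $\eta\in[1/\ell,1)$ with $f(\eta)\le\tau+O(K/\ell)$. Take $\eta_0$ with $f(\eta_0)\le\tau+1$, and let $\eta=\max\{\eta_0,1/\ell\}$. If $\eta>\eta_0$, the term of $f$ containing $L$ does not increase. The term containing $k$ is at least $k/(e-1)$ at $\eta_0$, and is $k/(e-1)+O(k/\ell)$ at $\eta=1/\ell$. So $\eta$ is as required.

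Apply Lemma 6.2 and Markov's inequality with the parameters $\eta$ and $1/2$. With probability at least $q-q/4-q/4=q/2$, the event $F$ holds and

$$\Psi_\eta(\sigma)\le\frac4{q(1-\eta)^k},\qquad\Psi_{1/2}(\sigma)\le\frac{2^{k+2}}q\le e^K.$$

Fix any such value $\omega$ of $\sigma$, and use the notation of Lemma 6.3. The first bound and part 1 of that lemma give

$$\sum_{i\in V}\theta_\eta(x_i)\le f(\eta)+\ell\ln4\le\tau+O(K/\ell).$$

The second bound, part 1 and the estimate $\theta_{1/2}(x_i)\ge1/9$ give $u=O(K)$. The second bound and part 2 then give

$$\sum_{i\in V}\ln^+\frac{x_i}K\le\sum_{i\in V}\ln^+\frac{x_i}{2u}+u\ln^+\frac{2u}K=O(K).$$

Combining these with Lemma 6.4,

$$
\begin{aligned}
\sum_{i\in N}\ln x_i&=\sum_{i\in V}\Big(\min\{\ln x_i,\ell\}+\ln^+\frac{x_i}K\Big)\\
&\le\ell\sum_{i\in V}\theta_\eta(x_i)+C_1u+O(K)\;\le\;\tau\ln K+O(K).
\end{aligned}
$$

Finally, $\tau\ln K\le\tau\ln\tau+K$, and the theorem follows from (2). ∎

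### 6.2 Tightness

Call an instance *completely indifferent* if every agent ties all the houses. The realized orders are then uniformly random, and $\mathsf{OPT}=n^{-n}$ by (2).

**Theorem 6.5.** *For every $q_0\in(0,1)$ there is a constant $C'$ with the following property. For all $k\ge0$ and $0<q\le q_0$, some completely indifferent instance with $k$ spare houses has $\Pr[F]\ge q$ and*

$$\mathsf{OPT}\le\tau^{-\tau}e^{C'(k+L+1)}.$$

We need a lower bound on $\Pr[F]$ that remains useful below the threshold of [11].

**Lemma 6.6.** *In a completely indifferent instance, $\Pr[F]\ge\Pr[\operatorname{Bin}(m,1/e)\ge n]$.*

*Proof.* Give each agent an infinite sequence of independent uniform houses, and let her rank the houses by first appearance. Initially nobody holds a house. At each step, the lowest-indexed agent without a house reads the next entry of her sequence. If that house has never been read before, she takes it. Otherwise she remains without a house, and its holder, if any, loses it.

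The houses held at any time are exactly those that have been read once. Stop when all agents hold houses. Each agent has then read her own house and no other held house, so the allocation is EF.

The entries read are independent and uniform. If the process stops, extend their sequence by fresh uniform entries. If at least $n$ houses occur exactly once among the first $r$ entries, then the process has stopped within $r$ steps. Take $r$ to be an independent Poisson variable with mean $m$. The houses then occur independent $\operatorname{Poisson}(1)$ numbers of times, so the number occurring exactly once is $\operatorname{Bin}(m,1/e)$. ∎

For $1\le\alpha<e$, define $\eta_\alpha\in(0,1]$ by $1+(e-1)\eta_\alpha=e/\alpha$, and put

$$
\Lambda(\alpha)=\ln\frac e\alpha+(\alpha-1)\ln\frac{e(\alpha-1)}{(e-1)\alpha}
=\ln(1+(e-1)\eta_\alpha)+(\alpha-1)\ln(1-\eta_\alpha).
$$

Lemma 6.6 and the standard bound $\binom mn\ge\frac1{m+1}(m/n)^n(m/k)^k$ show that a completely indifferent instance with $m<en$ has

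$$
\Pr[F]\ge\frac{e^{-n\Lambda(m/n)}}{m+1}. \tag{6}
$$

*Proof of Theorem 6.5.* If $K$ is bounded in terms of $q_0$, take one agent and a large $C'$. Otherwise take $n=\lfloor\tau-K^{3/4}\rfloor$. By (4), we have $n\ge1$ and $m\le3K$. Also $n\ln n\ge\tau\ln\tau-O(K^{3/4}\ln K)$, so $\mathsf{OPT}=n^{-n}$ is small enough. It remains to show that $\Pr[F]\ge q$ for large $K$.

Suppose first that $L\le K^{1/3}$. Taking $\eta=K^{-1/3}$ in (4) gives $\tau\le k/(e-1)+O(K^{2/3})$. Hence

$$\frac me-n=\frac{k-(e-1)n}e=\Omega(K^{3/4}).$$

Lemma 6.6 and Chebyshev's inequality give $\Pr[F]\ge1-O(K^{-1/2})\ge q_0$.

Now suppose that $L>K^{1/3}$. If $m\ge en$, then $\operatorname{Bin}(m,1/e)$ has the mode $\lfloor(m+1)/e\rfloor\ge n$, and so $\Pr[F]\ge1/(m+1)\ge e^{-L}$.

If $m<en$, we claim that $n\Lambda(m/n)\le(n/\tau)L$. For $k=0$ this holds because $\Lambda(1)=1$ and $\tau=L$. For $k\ge1$, put $\eta=\eta_{m/n}<1$. Using $n\le\tau\le f(\eta)$,

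$$
n\Lambda(m/n)\le\frac n\tau\Big(\tau\ln(1+(e-1)\eta)-k\ln\frac1{1-\eta}\Big)\le\frac n\tau L .
$$

Therefore $L-n\Lambda(m/n)\ge LK^{3/4}/\tau\ge K^{1/12}/2\ge\ln(m+1)$, and (6) gives $\Pr[F]\ge e^{-L}$. ∎

For fixed $q$, taking $\eta=k^{-1/2}$ in (4) gives $\tau=k/(e-1)+O(\sqrt k)$. Theorems 6.1 and 6.5 thus yield the entry in Table 1.

**Corollary 6.7.** *Fix $q\in(0,1)$. The infimum of $\mathsf{OPT}$ over compact indifference instances with $k$ spare houses, any number of agents and $\Pr[F]\ge q$ is $k^{-k/(e-1)}e^{\pm O(k)}$ as $k\to\infty$.*

The same lemmas show that no arrangement of uniformly large ties lowers the threshold $m=en$.

**Corollary 6.8.** *Consider compact indifference instances with $n\to\infty$ and $m/n\to\alpha\in[1,e)$. Suppose that $x_i(\omega)\ge s_n$ for every agent $i$ and every possibly EF allocation $\omega$, where the integers $s_n$ tend to infinity. Then*

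$$\Pr[F]\le e^{-(\Lambda(\alpha)-o(1))n},$$

*and $\Lambda(\alpha)>0$. For completely indifferent instances, $\frac1n\ln\Pr[F]\to-\Lambda(\alpha)$.*

*Proof.* For each fixed $\eta\in(0,1)$, Lemmas 6.2 and 6.3 give

$$\Pr[F]\le(1-\eta)^{-k}\big(1+(e-1)\eta\big)^{-n\theta_\eta(s_n)},$$

and $\theta_\eta(s_n)\to1$. Take $\eta=\eta_\alpha$, or let $\eta\to1$ if $\alpha=1$. The number $\Lambda(\alpha)/\alpha$ is the relative entropy of a coin of bias $1/\alpha$ with respect to one of bias $1/e$, so it is positive. Completely indifferent instances satisfy the hypothesis with $s_n=n$, and (6) is the matching lower bound. ∎

## 7 Joint Probability Model

Without independence, the existence of an EF allocation gives no information about which allocation to choose.

**Proposition 7.1.** *In the joint probability model, $\Pr[F]\ge q$ implies $\mathsf{OPT}\ge q\,k!/m!$. For all $n\ge2$, $k\ge0$ and $q\in(0,1]$, some instance attains equality.*

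*Proof.* There are $m!/k!$ allocations, so the inequality is a union bound.

For each allocation $\omega$, define a profile in which all lists begin with the $k$ houses outside $\omega(N)$ in a common order, and agent $i$ ranks $\omega(i)$ next. By Lemma 4.1 none of these $k$ houses can be used, so $\omega$ is the only EF allocation. With probability $q$, draw one of these profiles uniformly. With the remaining probability, give all agents the same order, in which case no allocation is EF. Then $\Pr[F]=q$, and every allocation is EF with probability $q\,k!/m!$. ∎

## 8 Conclusion

We have measured what a planner loses by choosing a house allocation before the preferences are realized. For a fixed $k\ge1$ and a fixed existence probability, the worst-case loss is superexponential in $n$ under correlation, polynomial under independent lotteries, and bounded under random tie-breaking.

Several questions remain. Our constant $c(k,q)$ decays very quickly, so Theorem 5.1 does not determine the worst case for lotteries when $k$ grows with $n$. In the compact indifference model, we do not know whether complete indifference is extremal beyond the factor $e^{O(k+L+1)}$. Finally, the proof of Lemma 6.2 rests on an agent's favourite in $T$ being independent of the houses she ranks above it. Plackett–Luce rankings share this property, and it would be interesting to know whether they also admit a guarantee independent of $n$.

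## A Missing Proofs

### Proof of Lemma 6.4

Let $B\sim\operatorname{Bin}(x-1,\eta)$. Since $g$ is increasing and $g(2)=\sqrt2$, for every $\eta\in(0,1)$ we have

$$\theta_\eta(x)\ge\frac{\sqrt2-1}{e-1}\Pr[B\ge1]\ge0.24\,\Pr[B\ge1].$$

For $\eta=1/2$ and $x\ge2$ this is at least $0.12>1/9$.

Now put $\ell=\ln K$ and let $\eta\ge1/\ell$. Then

$$\Pr[B\ge1]\ge1-e^{-(x-1)/\ell}\ge0.63\min\{1,(x-1)/\ell\},$$

and so $\ell\,\theta_\eta(x)\ge\frac17\min\{\ell,x-1\}$.

Suppose that $x\le K^{1/7}$. Then $\ln x\le\ell/7$. The bound $\ln x\le(x-1)/7+2$ holds for all $x>0$. Hence $\ln x\le\ell\,\theta_\eta(x)+2$.

Suppose instead that $x>K^{1/7}$. The mean $\mu=(x-1)\eta$ of $B$ is at least $K^{1/7}/(2\ell)$. By Chebyshev's inequality,

$$\Pr[B<\mu/2]\le\min\{1,4/\mu\}\le2\mu^{-1/2}.$$

Together with $e-g(d)=O(d^{-1/2})$, this gives $1-\theta_\eta(x)=O(\mu^{-1/2})$. Therefore

$$\ell-\ell\,\theta_\eta(x)=O\big(\ell^{3/2}K^{-1/14}\big)=O(1),$$

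which completes the proof. ∎
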